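# On the Norm-Representable Closure of Everywhere Defined Monotone Operators

Claude

*Autonomous unpublished manuscript*

An everywhere defined monotone operator on a Banach space has exactly one maximal monotone extension. This extension is both its monotone polar closure and its representable closure for the strong×weak-∗ topology. We ask whether the weak-∗ topology can be replaced here by the norm topology. We prove that every non-empty bounded closed convex subset of the dual is a value of an everywhere defined operator represented by a norm lower semi-continuous convex function. Consequently, the norm-representable and polar closures agree for all everywhere defined monotone operators if and only if the space is reflexive. For operators whose maximal monotone extension is of type (D) we prove a Simons inequality. It follows that, in a separable space, the two closures agree for all everywhere defined operators of this kind if and only if the space contains no copy of $\ell^1$.

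2020 Mathematics Subject Classification: 47H05, 46B10, 47N10

## 1. Introduction

By a theorem of Fitzpatrick [4], a maximal monotone operator is the set where the duality product touches some lower semi-continuous convex function lying above it. Martínez-Legaz and Svaiter [11] called all such contact sets *representable*. They compared the smallest representable extension of a monotone operator with the intersection of its maximal monotone extensions. Bueno, Martínez-Legaz and Svaiter [3] proved that these two closures can differ only if the operator has a unique maximal monotone extension and this extension is affine. In particular, they agree whenever the convex hull of the operator is not monotone.

In a Banach space, [11] and [3] use different notions of representability. Lower semi-continuity refers to the norm topology in [11] and to the strong×weak-∗ topology in [3], whose proof depends on this choice [3, Remarks 2.5 and 4.3]. Voisei and Zălinescu [18, Remark 1] separated the two notions by an operator whose domain is a single point. Operators with large domain are much better behaved. An everywhere defined operator which is representable in the strong×weak-∗ topology is maximal monotone [5, Theorem 2.3], [17, Corollary 31], and its values are recovered from nearby values by taking weak-∗ closed convex hulls [2, Theorem 4.12].

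This leads to our question: does the equality of the closures hold in the norm topology for *everywhere defined* operators? We show that it fails in every non-reflexive space. In fact, one value of a norm-representable operator with full domain can be prescribed to be any non-empty bounded closed convex set. The same construction rules out every intermediate locally convex topology on $X^*$ whose dual is larger than $X$. On the positive side, we prove the equality for operators with a maximal monotone extension of type (D), provided that the space is separable and does not contain $\ell^1$.

For subdifferentials of sublinear functions, the question is the classical problem of recovering a weak-∗ compact convex set from a James boundary, studied by Simons [15], Haydon [9], Rodé [14] and Godefroy [6]. Our positive results extend the theorems of Simons, Rodé and Godefroy to operators of type (D), and their proof follows the pattern of Simons' argument. They also show that on a space such as $c_0$ no counterexample can come from a convex function. Our counterexample is built from running maxima along a well-ordering. Its triangular structure is akin to that of Gossez's skew operator [8], and triangular linear maps also underlie Yang's recent counterexamples to the sum conjecture [19].

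## 2. Representable closures in stronger topologies

Throughout, $X$ is a real Banach space, regarded as a subspace of $X^{**}$. We write $\langle u,x^*\rangle$ for the pairing of $u\in X^{**}$ with $x^*\in X^*$, and $\pi(x,x^*):=\langle x,x^*\rangle$ on $X\times X^*$. The open ball with center $x$ and radius $r$ is $B(x,r)$. The indicator and support functions of a set $C$ are $\delta_C$ and $\sigma_C$.

Operators $A:X\rightrightarrows X^*$ are identified with their graphs, and $A(U):=\bigcup_{x\in U}A(x)$. We say that $A$ has *full domain* if $A(x)\neq\emptyset$ for every $x\in X$. The *monotone polar* of $A$ is

$$A^\mu:=\{z\in X\times X^*\mid \pi(z-a)\ge 0,\ \forall a\in A\}.$$

Thus $A$ is monotone when $A\subset A^\mu$, and maximal monotone when $A=A^\mu$. For monotone $A$, the *monotone polar closure* $A^{\mu\mu}$ is the intersection of the maximal monotone extensions of $A$ [11].

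**Definition 2.1.** Let $F$ be a linear subspace with $X\subset F\subset X^{**}$. An operator $R$ is *$F$-representable* if there is a proper convex function $h$ on $X\times X^*$, lower semi-continuous for the strong$\times\sigma(X^*,F)$ topology, such that

$$h\ge\pi,\qquad R=\{h=\pi\}.$$

For a non-empty monotone $A$, we denote by $\mathrm{cl}_F(A)$ the intersection of all $F$-representable operators containing $A$.

The letter $F$ will always stand for such a subspace. Lower semi-continuity of a convex function depends only on the dual, so the definition covers every locally convex topology on $X^*$ between the weak-∗ and norm topologies. For $F=X$ we obtain the closure $\mathrm{cl}_R$ of [3]. For $F=X^{**}$ we obtain the notion of [11]; in this case we say *norm-representable* and write $\mathrm{cl}_s$.

Representable operators are monotone [11, Theorem 5]. The operator $\mathrm{cl}_F(A)$ is $F$-representable, as one sees by taking a supremum of representing functions. A maximal monotone $M$ is $X$-represented by its Fitzpatrick function [4],

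$$\varphi_M(z):=\pi(z)-\inf_{a\in M}\pi(z-a). \tag{1}$$

Hence, for every non-empty monotone $A$,

$$A\subset \mathrm{cl}_s(A)\subset \mathrm{cl}_F(A)\subset \mathrm{cl}_R(A)\subset A^{\mu\mu}\subset A^\mu. \tag{2}$$

If $A$ has full domain, the last three sets coincide and are maximal monotone (Proposition 3.2). Our main result shows how far the others can be from them.

**Theorem 2.2.** *Let $C\subset X^*$ be non-empty, bounded, convex and norm closed, and let $C_F$ denote its $\sigma(X^*,F)$-closure. There is a monotone $A:X\rightrightarrows X^*$ with full domain such that $A(0)=C$ and, for every $F$,*

$$\mathrm{cl}_F(A)=A\cup(\{0\}\times C_F),\qquad A^{\mu\mu}=A\cup(\{0\}\times C_X).$$

*In particular, $A$ is norm-representable. If $X$ is separable, $A$ can be chosen single-valued and norm-to-norm continuous on $X\setminus\{0\}$.*

Here are two consequences.

**Corollary 2.3.** *A subset of $X^*$ is a value of some norm-representable operator with full domain if, and only if, it is non-empty, bounded, convex and norm closed.*

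*Proof.* Sufficiency is Theorem 2.2. Conversely, if $h$ represents $R$, then $R(x)=\{h(x,\cdot)-\langle x,\cdot\rangle\le0\}$ is closed and convex. It is bounded because monotone operators are locally bounded in the interior of their domain [13]. □

**Corollary 2.4.** *The following are equivalent.*

1. *$\mathrm{cl}_F(A)=A^{\mu\mu}$ for every monotone $A$ with full domain.*
2. *Every $F$-representable operator with full domain is maximal monotone.*
3. *$F=X$.*

*In particular, items 1 and 2 hold for the norm topology if, and only if, $X$ is reflexive.*

*Proof.* The implications $3\Rightarrow1\Rightarrow2$ follow from Proposition 3.2. Suppose that $u\in F\setminus X$, and let $C$ be the closed unit ball of $\ker u$. This set is $\sigma(X^*,F)$-closed. By the Krein–Šmulian theorem it is not weak-∗ closed. The operator given by Theorem 2.2 is therefore $F$-representable and not maximal. □

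**Remark 2.5.** These examples have non-monotone convex hulls, so [3, Corollary 2.3] also fails for every $F\ne X$. Indeed, choose $c,c'\in C$ and $x$ with $\langle x,c-c'\rangle<0$, and let $x^*\in A(x)$. For small $t>0$, the point $t(x,x^*)+(1-t)(0,c)$ is not monotonically related to $(0,c')$.

We turn to the positive results. A maximal monotone $M$ is of Gossez's *type (D)* [7] if, and only if,

$$\inf_{(a,a^*)\in M}\langle a-u,a^*-u^*\rangle\le0,\qquad\forall (u,u^*)\in X^{**}\times X^*; \tag{3}$$

see [16, 10]. Only (3) will be used. Subdifferentials of proper lower semi-continuous convex functions are of type (D) [7].

**Theorem 2.6.** *Let $M$ be maximal monotone of type (D), let $A\subset M$, and let $x\in\operatorname{int}\operatorname{dom}(A)$.*

1. *For every $x^*\in M(x)$, every $r>0$ and every bounded sequence $(u_n)$ in $X$,*
$$\limsup_n\langle u_n,x^*\rangle\le\sup_{y^*\in A(B(x,r))}\ \limsup_n\langle u_n,y^*\rangle. \tag{4}$$
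2. *Suppose that every element of $F$ is the weak-∗ limit of a sequence in $X$, or that $A(B(x,r_0))$ is norm separable for some $r_0>0$. Then $\mathrm{cl}_F(A)(x)=M(x)$.*

Recall that a *boundary* of a non-empty weak-∗ compact convex set $K\subset X^*$ is a subset $B$ on which every $x\in X$ attains its maximum over $K$. For $M=\partial\sigma_K$, $A=M\cap(X\times B)$ and $x=0$, inequality (4) is the sup–limsup theorem of Simons [15].

**Corollary 2.7.** *For separable $X$, the following are equivalent.*

1. *$X$ contains no isomorphic copy of $\ell^1$.*
2. *$\mathrm{cl}_s(A)=A^{\mu\mu}$ for every monotone $A$ with full domain such that $A^{\mu\mu}$ is of type (D).*
3. *$\mathrm{cl}_s(A)=\partial f$ whenever $f:X\to\mathbb R$ is continuous and convex and $A\subset\partial f$ has full domain.*

*Proof.* Under item 1, every element of $X^{**}$ is the weak-∗ limit of a sequence in $X$, by the Odell–Rosenthal theorem [12]. Thus Theorem 2.6 gives item 2. Item 2 implies item 3, since there $A^{\mu\mu}=\partial f$ by Proposition 3.2.

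If $X$ contains $\ell^1$, then by Haydon's theorem [9] some weak-∗ compact convex $K\subset X^*$ differs from the norm closed convex hull $C$ of its extreme points. Since $C$ is a boundary of $K$, the operator

$$A:=\partial\sigma_K\cap(X\times C) \tag{5}$$

has full domain. It is norm-represented by $\sigma_K(x)+\delta_C(x^*)$, while $A(0)=C\neq K=\partial\sigma_K(0)$. So item 3 fails. □

## 3. Preliminary properties of the closures

A function $h$ as in Definition 2.1 is the supremum of its affine minorants of the form

$$\ell(y,y^*)=\langle y,u^*\rangle+\langle u,y^*\rangle+\alpha,\qquad u^*\in X^*,\ u\in F,\ \alpha\in\mathbb R. \tag{6}$$

If $h$ represents an extension of $A$, these minorants satisfy $\ell\le\pi$ on $A$. To prove that $z\in\mathrm{cl}_F(A)$, it therefore suffices to show that $\ell(z)\le\pi(z)$ for every $\ell$ of the form (6) with $\ell\le\pi$ on $A$.

**Lemma 3.1.** *Let $A$ be monotone, $x\in\operatorname{int}\operatorname{dom}(A)$ and $x^*\in X^*$. If*

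$$\langle u,x^*\rangle\le\sup_{y^*\in A(B(x,r))}\langle u,y^*\rangle,\qquad\forall u\in F,\ r>0, \tag{7}$$

*then $(x,x^*)\in\mathrm{cl}_F(A)$.*

*Proof.* Let $\ell\le\pi$ on $A$, with $\ell$ as in (6). By [13], there is $L$ which bounds the norms of the elements of $A(B(x,r))$ for all small $r$. For such $r$,

$$\langle u-x,y^*\rangle+\langle x,u^*\rangle+\alpha\le r(L+\|u^*\|),\qquad\forall y^*\in A(B(x,r)).$$

As $u-x\in F$, condition (7) allows us to replace $y^*$ by $x^*$. Letting $r\to0$ gives $\ell(x,x^*)\le\langle x,x^*\rangle$. □

The first item below is known (see [5, 17]). The second shows that the range, unlike the domain, causes no difficulty in the norm topology.

**Proposition 3.2.** *Let $A$ be monotone.*

1. *If $A$ has full domain, then $\mathrm{cl}_R(A)=A^{\mu\mu}=A^\mu$.*
2. *If $A(X)=X^*$, then $\mathrm{cl}_s(A)=A^{\mu\mu}=A^\mu$.*

*In both cases $A^\mu$ is the only maximal monotone extension of $A$.*

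*Proof.* Let $(x,x^*)\in A^\mu$. In the first case, $\langle u,x^*\rangle\le\langle u,y^*\rangle$ whenever $u\in X$, $t>0$ and $y^*\in A(x+tu)$. Hence (7) holds for $F=X$, and $(x,x^*)\in\mathrm{cl}_R(A)$.

In the second case, let $\ell\le\pi$ on $A$, with $\ell$ as in (6) and $F=X^{**}$. For $t\in(0,1)$ put $y_t^*:=x^*+t(u^*-x^*)$ and choose $y_t$ with $(y_t,y_t^*)\in A$. Then $\langle y_t-x,u^*-x^*\rangle\ge0$, so

$$(1-t)\langle x,u^*-x^*\rangle+\langle u,y_t^*\rangle+\alpha\le(\ell-\pi)(y_t,y_t^*)\le0.$$

Letting $t\to0$ gives $\ell(x,x^*)\le\langle x,x^*\rangle$. Thus $(x,x^*)\in\mathrm{cl}_s(A)$.

The equalities now follow from (2). Finally, $A^\mu=A^{\mu\mu}$ says that $A^\mu$ is maximal monotone, and $A^\mu$ contains every monotone extension of $A$. □

## 4. Auxiliary results and proof of Theorem 2.2

A vector $x$ need not attain its supremum on $C$. As a substitute for a maximizer, we go through $C$ in a fixed order and average the elements at which $x$ sets a new record close to the supremum. The tolerance must tend to zero with $x$, and the main task is to estimate the resulting loss of monotonicity.

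Fix an ordinal $\kappa\ge1$. Given a bounded real family $v=(v_i)_{i<\kappa}$ and $\rho>0$, put $m:=\sup_i v_i$ and

$$b_i:=\min\Big\{1,\ \rho^{-1}\big(m-\sup_{j\le i}v_j\big)^{1/2}\Big\}\quad(i<\kappa).$$

Put also

$$a_0:=1,\qquad a_i:=\inf_{j<i}b_j\quad(0<i\le\kappa),\qquad p_i=p_i(v,\rho):=a_i-b_i\quad(i<\kappa).$$

The family $(b_i)$ is non-increasing. Hence $a_{i+1}=b_i$, and $a_\lambda=\lim_{i\uparrow\lambda}a_i$ for limit ordinals $\lambda\le\kappa$. For $i>0$, the number $a_i$ is given by the formula for $b_i$ with $\sup_{j<i}$ in place of $\sup_{j\le i}$. In particular, $a_\kappa=0$. Primes will indicate the quantities attached to a second pair $(v',\rho')$.

**Lemma 4.1.**

1. *$p_i\ge0$ and $\sum_ip_i=1$.*
2. *$v_i\le m-\rho^2b_i^2$, with equality if $p_i>0$.*
3. *The map $(v,\rho)\mapsto p$ is continuous from $\ell^\infty(\kappa)\times(0,\infty)$ to $\ell^1(\kappa)$.*
4. *For every Lipschitz function $G:[0,1]^2\to\mathbb R$,*
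$$\sum_{i<\kappa}\big(G(a_i,a_i')-G(b_i,b_i')\big)=G(1,1)-G(0,0).$$

*Proof.* The intervals $(b_i,a_i]$ are pairwise disjoint. They cover $(0,1]$, because $s\in(0,1]$ belongs to the interval of the first index $i$ with $b_i<s$. Only countably many are non-empty, and item 1 follows.

The inequality in item 2 is clear from the definition of $b_i$. If $p_i>0$, then $b_i<1$. Moreover $v_i=\sup_{j\le i}v_j$, since otherwise $a_i=b_i$. This gives the equality.

Each $p_i$ is continuous in $(v,\rho)$. By item 1, $\|p-p'\|_1=2\sum_i(p_i-p_i')^+$, and the terms of this sum are dominated by $p_i$. This proves item 3.

The sum in item 4 converges absolutely, by item 1. Transfinite induction shows that its partial sum over $i<\lambda$ equals $G(1,1)-G(a_\lambda,a_\lambda')$ for all $\lambda\le\kappa$. Successor steps use $a_{i+1}=b_i$, and limit steps use the continuity of $G$. Now take $\lambda=\kappa$. □

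The next estimate says that the loss of monotonicity is of second order in $\rho-\rho'$.

**Lemma 4.2.** *For all pairs $(v,\rho)$ and $(v',\rho')$,*

$$\sum_i(v_i-v_i')(p_i-p_i')\ge-8(\rho-\rho')^2.$$

*Proof.* By symmetry, assume $\rho\ge\rho'$, and put $\eta:=\rho^2-\rho'^2$. Lemma 4.1, item 2, gives

$$v_i(p_i-p_i')\ge(m-\rho^2b_i^2)(p_i-p_i'),\qquad v_i'(p_i'-p_i)\ge(m'-\rho'^2b_i'^2)(p_i'-p_i).$$

Add these inequalities and sum over $i$. Since $\sum_i(p_i-p_i')=0$, we obtain

$$\sum_i(v_i-v_i')(p_i-p_i')\ge\sum_ie_i,\qquad e_i:=-(\rho^2b_i^2-\rho'^2b_i'^2)(p_i-p_i'). \tag{8}$$

Fix $i$ and omit it from the notation. Let $D:=a-a'$ and $d:=b-b'$, so that $p-p'=D-d$. Using $d(D-d)\le(D^2-d^2)/2$, we get

$$\begin{aligned}e&=-\rho^2(b+b')\,d\,(D-d)-\eta b'^2(D-d)\\&\ge-\frac{\rho^2}{2}(b+b')(D^2-d^2)-\eta b'^2(D-d).\end{aligned}$$

Define

$$G(s,s'):=\frac{\rho^2}{2}(s+s')(s-s')^2+\eta s'^2(s-s').$$

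Since $0\le a'^2-b'^2\le2p'$, it follows that

$$\begin{aligned}e+G(a,a')-G(b,b')&\ge\frac{\rho^2}{2}(p+p')D^2+\eta(a'^2-b'^2)D\\&\ge p'\Big(\frac{\rho^2}{2}D^2-2\eta|D|\Big)\ \ge\ -\frac{2\eta^2}{\rho^2}\,p'.\end{aligned}$$

Sum over $i$. As $G(1,1)=G(0,0)=0$, items 1 and 4 of Lemma 4.1 give $\sum_ie_i\ge-2\eta^2/\rho^2$. The conclusion follows from (8) and $0\le\eta\le2\rho(\rho-\rho')$. □

**Proof of Theorem 2.2.** We first choose a norm $q\le\|\cdot\|$ on $X$. If $X$ is separable, let $q(x)^2:=\sum_{n\ge1}2^{-n}\langle x,e_n^*\rangle^2$, where the $e_n^*$ lie in the dual unit ball and separate points. Otherwise let $q:=\|\cdot\|$. Put $f:=q^2/2$ and $J:=\partial f$.

The operator $J$ has full domain, and in the separable case it is a bounded linear map. Every $j\in J(x)$ satisfies $\langle x,j\rangle=q(x)^2$ and $|\langle y,j\rangle|\le q(x)q(y)$ for all $y$. Therefore, for $j\in J(x)$ and $j'\in J(x')$,

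$$\|j\|\le q(x),\qquad\langle x-x',j-j'\rangle\ge(q(x)-q(x'))^2. \tag{9}$$

Enumerate $C$ as $(c_i)_{i<\kappa}$. For $x\neq0$, let $v(x):=(\langle x,c_i\rangle)_{i<\kappa}$ and

$$P(x):=\sum_ip_i\big(v(x),q(x)\big)\,c_i.$$

Since $C$ is bounded, closed and convex, $P(x)\in C$. By Lemmas 4.1 and 4.2, $P$ is norm-to-norm continuous on $X\setminus\{0\}$, and

$$\langle x,P(x)\rangle\ge\sigma_C(x)-q(x)^2,\qquad\langle x-x',P(x)-P(x')\rangle\ge-8(q(x)-q(x'))^2. \tag{10}$$

Define

$$A(0):=C,\qquad A(x):=P(x)+8J(x)\quad(x\ne0),\qquad M:=A\cup(\{0\}\times C_X).$$

The continuity assertion for separable $X$ is clear. By (9) and (10), $A$ is monotone on $X\setminus\{0\}$, and

$$\langle x,x^*\rangle\ge\sigma_C(x)+7q(x)^2,\qquad\operatorname{dist}(x^*,C)\le8q(x),\qquad\forall(x,x^*)\in A. \tag{11}$$

As $\langle x,c\rangle\le\sigma_C(x)$ for $c\in C_X$, the first inequality in (11) shows that $M$ is monotone. In particular, $A$ is monotone and $M\subset A^\mu$.

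Next we prove that $A^\mu\subset M$. Let $(x,x^*)\in A^\mu$ and $u\in X\setminus\{0\}$. For small $t>0$ we have $x+tu\ne0$, and for $j_t\in J(x+tu)$,

$$\langle u,x^*\rangle\le\langle u,P(x+tu)\rangle+8\langle u,j_t\rangle.$$

If $x=0$, the right-hand side is at most $\sigma_C(u)+8tq(u)^2$. Letting $t\to0$ and using separation, we get $x^*\in C_X$. If $x\ne0$, use $\langle u,j_t\rangle\le f(x+tu+u)-f(x+tu)$ and the continuity of $P$ to get

$$\langle u,x^*-P(x)\rangle\le8\big(f(x+u)-f(x)\big).$$

Since $u$ is arbitrary, $x^*\in P(x)+8J(x)$. Thus $A^\mu=M$. By Proposition 3.2, $M$ is maximal monotone and equals $A^{\mu\mu}$.

Finally, fix $F$ and define

$$d_F(x^*):=\sup\{\langle u,x^*\rangle-\sigma_C(u)\mid u\in F,\ \|u\|\le1\},\qquad g(x,x^*):=\sigma_C(x)+\tfrac1{10}d_F(x^*)^2.$$

The function $d_F$ is convex and $\sigma(X^*,F)$-lower semi-continuous. It satisfies $0\le d_F\le\operatorname{dist}(\cdot,C)$ and vanishes exactly on $C_F$. Since $64/10<7$, (11) gives $g\le\pi$ on $A$. Hence $\max\{\varphi_M,g\}$ satisfies the requirements of Definition 2.1, and it represents

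$$\{z\in M\mid g(z)\le\pi(z)\}=A\cup(\{0\}\times C_F).$$

On the other hand, the value at $0$ of an $F$-representable operator is $\sigma(X^*,F)$-closed. So every $F$-representable extension of $A$ contains $\{0\}\times C_F$, which proves the formula for $\mathrm{cl}_F(A)$. For $F=X^{**}$ we have $C_F=C$, so $A$ is norm-representable. □

## 5. Auxiliary results and proof of Theorem 2.6

In this section $M$ is maximal monotone of type (D), and $\gamma:=\varphi_M-\pi\ge0$. For $z,z'\in X\times X^*$ and $a\in M$,

$$\pi(z-a)\ge-\gamma(z),\qquad\pi(z-z')\ge-2\gamma(z)-2\gamma(z'). \tag{12}$$

The first inequality follows from (1). The second holds because, by the convexity of $\varphi_M$,

$$0\le\gamma\big(\tfrac12(z+z')\big)\le\tfrac12\gamma(z)+\tfrac12\gamma(z')+\tfrac14\pi(z-z').$$

Condition (3) enters only through the approximate solvability of variational inequalities.

**Lemma 5.1.** *Let $K\subset X$ be bounded, closed and convex, with $K\cap\operatorname{int}\operatorname{dom}(M)\ne\emptyset$. For every $\eta>0$ there is $(y,y^*)\in K\times X^*$ such that*

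$$\gamma(y,y^*)\le\eta,\qquad\langle y-w,y^*\rangle\le\eta,\quad\forall w\in K.$$

*Proof.* Let $g(y,y^*):=\delta_K(y)+\sigma_K(-y^*)$. For $y\in K$,

$$(\varphi_M+g)(y,y^*)=\gamma(y,y^*)+\sup_{w\in K}\langle y-w,y^*\rangle,$$

and both terms are non-negative. So it suffices to prove that $\inf(\varphi_M+g)\le0$.

The functions $\varphi_M$ and $g$ are proper, convex and lower semi-continuous on the Banach space $X\times X^*$. The difference of their effective domains contains $(\operatorname{dom}(M)-K)\times X^*$, which is a neighborhood of the origin. By the Attouch–Brezis duality theorem [1], there is $(u^*,u)\in X^*\times X^{**}$ with

$$\inf(\varphi_M+g)=-\varphi_M^*(u^*,u)-g^*(-u^*,-u).$$

Restricting the supremum which defines $\varphi_M^*$ to $M$, and using (3), we get $\varphi_M^*(u^*,u)\ge\langle u,u^*\rangle$. Restricting the one which defines $g^*$ to $K\times\{u^*\}$, we get $g^*(-u^*,-u)\ge-\langle u,u^*\rangle$. Hence the infimum is at most $0$. □

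**Proof of Theorem 2.6.** For item 1, we may assume that $\|u_n\|\le1$ and $B(x,r)\subset\operatorname{dom}(A)$. Fix $\alpha<\limsup_n\langle u_n,x^*\rangle$ and $\varepsilon>0$. Passing to a subsequence does not increase the right-hand side of (4), so we may also assume that $\langle u_n,x^*\rangle\ge\alpha$ for all $n$. Put

$$W_k:=\overline{\operatorname{conv}}\{u_n\mid n\ge k\},\quad t_k:=2^{-k-1}r\quad(k\ge1),\qquad\eta_k:=2^{-k}\varepsilon t_{k+1}\quad(k\ge0).$$

Start from $(y_0,y_0^*):=(x,x^*)$, where $\gamma$ vanishes. For $k\ge1$, apply Lemma 5.1 with $\eta=\eta_k$ to the set $y_{k-1}+t_kW_k$, which lies in $B(x,r)$. We obtain $w_k\in W_k$, $y_k=y_{k-1}+t_kw_k$ and $y_k^*\in X^*$ such that

$$\gamma(y_k,y_k^*)\le\eta_k,\qquad t_k\langle w_k-w,y_k^*\rangle\le\eta_k,\quad\forall w\in W_k.$$

By (12), $t_k\langle w_k,y_k^*-y_{k-1}^*\rangle\ge-2\eta_k-2\eta_{k-1}$. Hence the numbers $\alpha_k:=\inf_{w\in W_{k+1}}\langle w,y_k^*\rangle$ satisfy

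$$\alpha_k\ge\alpha_{k-1}-\frac{3\eta_k+2\eta_{k-1}}{t_k}\ge\alpha_{k-1}-5\cdot2^{1-k}\varepsilon.$$

As $\alpha_0\ge\alpha$, it follows that $\alpha_k\ge\alpha-10\varepsilon$ for all $k$.

The point $y:=x+\sum_{k\ge1}t_kw_k$ belongs to $B(x,r)$, so we can choose $y^*\in A(y)\subset M(y)$. For each $k$ we have $y-y_k=s_k\bar w_k$, where $s_k:=\sum_{j>k}t_j\ge t_{k+1}$ and $\bar w_k\in W_{k+1}$. The first inequality in (12) gives

$$\sup_{n>k}\langle u_n,y^*\rangle\ge\langle\bar w_k,y^*\rangle\ge\langle\bar w_k,y_k^*\rangle-\frac{\eta_k}{s_k}\ge\alpha-11\varepsilon.$$

Thus $\limsup_n\langle u_n,y^*\rangle\ge\alpha-11\varepsilon$, which proves (4).

For item 2, the inclusion $\mathrm{cl}_F(A)(x)\subset M(x)$ holds because $M$ is $F$-representable. Conversely, let $x^*\in M(x)$ and $u\in F$. Under either hypothesis, there are $r_0>0$ and a bounded sequence $(u_n)$ in $X$ which converges to $u$ pointwise on $A(B(x,r_0))\cup\{x^*\}$. In the first case, boundedness comes from the uniform boundedness principle. In the second, apply Goldstine's theorem to a countable dense subset of this set.

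Now (4) gives (7) for $r\le r_0$, and hence for all $r>0$. By Lemma 3.1, $x^*\in\mathrm{cl}_F(A)(x)$. □

**Remark 5.2.** Without the type (D) hypothesis, inequality (4) fails in every non-reflexive space. By Šmulian's theorem, $X^*$ then contains a decreasing sequence of non-empty bounded closed convex sets with empty intersection. Pick a point $c_n$ in the $n$-th set. The separable sets $\overline{\operatorname{conv}}\{c_k\mid k\ge n\}$ also have empty intersection, so one of them, say $C$, is not weak-∗ closed.

Let $A$ be the operator constructed for $C$ in Section 4. Take $x^*\in C_X\setminus C$ and $u\in X^{**}$ of norm one with $\langle u,x^*\rangle>\sigma_C(u)$. Choose $(u_n)$ in the unit ball of $X$ converging to $u$ on $C\cup\{x^*\}$. By (11), the right-hand side of (4) at $x=0$ is at most $\sigma_C(u)+8r$. For small $r$ this is less than the left-hand side.

## 6. On non-separable spaces

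Separability cannot be dropped from Corollary 2.7. Let $\Gamma$ be uncountable and $X=c_0(\Gamma)$, a space which does not contain $\ell^1$. Every $x\in X$ has a zero coordinate. Hence the set $C$ of probability vectors in $\ell^1(\Gamma)$ is a boundary of the weak-∗ compact set $K$ of non-negative vectors with sum at most one. The operator (5) then violates item 3 of that corollary.

For subdifferentials on an arbitrary Banach space, our question is equivalent to the corresponding question about boundaries.

**Proposition 6.1.** *A Banach space $X$ satisfies item 3 of Corollary 2.7 if, and only if, every non-empty weak-∗ compact convex subset of $X^*$ is the norm closed convex hull of each of its boundaries.*

*Proof.* Necessity follows from the operator (5), with $C$ the norm closed convex hull of the boundary.

Conversely, let $f$ be continuous and convex, let $A\subset\partial f$ have full domain, and suppose that $(x,x^*)\in\partial f\setminus\mathrm{cl}_s(A)$. By Lemma 3.1, there are $u\in X^{**}$ of norm one and $r,\varepsilon>0$ such that $\langle u,y^*-x^*\rangle\le-\varepsilon$ for all $y^*\in A(B(x,r))$. Put

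$$g(y):=f(x+y)-f(x)-\langle y,x^*\rangle+\varepsilon\|y\|,\qquad U:=\{g\le\varepsilon r/2\}.$$

Then $U$ is a convex neighborhood of $0$ contained in $B(0,r)$. Its polar $K:=\{\sigma_U\le1\}$ is weak-∗ compact and convex, and it contains a ball around the origin.

Every non-zero vector has a positive multiple $y$ with $g(y)=\varepsilon r/2$. Choose $y^*\in A(x+y)$ and a subgradient $j$ of the norm at $y$, and let $z^*:=y^*-x^*+\varepsilon j$. Then $z^*\in\partial g(y)$ and $\langle u,z^*\rangle\le0$. The subgradient inequality gives $\sigma_U(z^*)=\langle y,z^*\rangle\ge g(y)>0$. So $y$ attains its maximum over $K$ at $z^*/\langle y,z^*\rangle$.

Therefore $K\cap\{u\le0\}$ is a norm closed convex boundary of $K$, and it is different from $K$. □

Whether items 2 and 3 of Corollary 2.7 remain equivalent in non-separable spaces is not settled here.

## References

[1] H. Attouch, H. Brezis: Duality for the sum of convex functions in general Banach spaces, in: Aspects of Mathematics and its Applications, North-Holland, Amsterdam (1986) 125–133.

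[2] J. M. Borwein, L. Yao: Structure theory for maximally monotone operators with points of continuity, arXiv:1203.1101 (2012).

[3] O. Bueno, J. E. Martínez-Legaz, B. F. Svaiter: On the monotone polar and representable closures of monotone operators, J. Convex Analysis 21(2) (2014) 495–505.

[4] S. Fitzpatrick: Representing monotone operators by convex functions, Proc. Cent. Math. Anal. Aust. Natl. Univ. 20 (1988) 59–65.

[5] Y. García, M. Lassonde: Representable monotone operators and limits of sequences of maximal monotone operators, arXiv:1101.5574 (2011).

[6] G. Godefroy: Boundaries of a convex set and interpolation sets, Math. Ann. 277 (1987) 173–184.

[7] J.-P. Gossez: Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs, J. Math. Anal. Appl. 34 (1971) 371–395.

[8] J.-P. Gossez: On the range of a coercive maximal monotone operator in a nonreflexive Banach space, Proc. Amer. Math. Soc. 35 (1972) 88–92.

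[9] R. Haydon: Some more characterizations of Banach spaces containing $\ell_1$, Math. Proc. Cambridge Philos. Soc. 80 (1976) 269–276.

[10] M. Marques Alves, B. F. Svaiter: On Gossez type (D) maximal monotone operators, J. Convex Analysis 17 (2010) 1077–1088.

[11] J.-E. Martínez-Legaz, B. F. Svaiter: Monotone operators representable by l.s.c. convex functions, Set-Valued Anal. 13(1) (2005) 21–46.

[12] E. Odell, H. P. Rosenthal: A double-dual characterization of separable Banach spaces containing $\ell^1$, Israel J. Math. 20 (1975) 375–384.

[13] R. T. Rockafellar: Local boundedness of nonlinear, monotone operators, Michigan Math. J. 16 (1969) 397–407.

[14] G. Rodé: Superkonvexität und schwache Kompaktheit, Arch. Math. 36 (1981) 62–72.

[15] S. Simons: A convergence theorem with boundary, Pacific J. Math. 40 (1972) 703–708.

[16] S. Simons: The range of a monotone operator, J. Math. Anal. Appl. 199 (1996) 176–201.

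[17] M. D. Voisei: Maximal monotone operators with non-empty domain interior; characterizations and continuity properties, arXiv:1102.5055 (2011).

[18] M. D. Voisei, C. Zălinescu: Linear monotone subspaces of locally convex spaces, Set-Valued Var. Anal. 18(1) (2010) 29–55; arXiv:0809.5287.

[19] W. Yang: Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487 (2026).
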